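# One Epoch at a Time: A Short Proof of Shuffling Complexity Beyond Lipschitz Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Random reshuffling is often applied to objectives whose gradients are not Lipschitz continuous. He, Yu, Chen and Huang (2025) proved that it converges with high probability on nonconvex $\ell$-smooth finite sums. Their proof carries several estimates up to a stopping time and then conditions on the value of that time. We give a short, self-contained proof of their theorem, with the same hypotheses and stepsizes and half the failure probability. It consists of a deterministic inequality for one epoch, the average of that inequality over permutations, and a backward induction. The argument also recovers their results for arbitrary shuffling on nonconvex objectives and for random reshuffling on strongly convex objectives. With a different choice of one constant, it improves the dependence on the number of components.

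## 1 Introduction

Stochastic gradient methods are the standard way to train large machine learning models. Most implementations pass through the data in a permuted order, so the updates within a pass are neither independent nor unbiased. When the gradients are Lipschitz continuous, the effect of this dependence is well understood (Mishchenko et al., 2020; Nguyen et al., 2021).

Many objectives, however, have curvature that grows with the gradient (Zhang et al., 2020; Chen et al., 2023). Their analysis faces a circularity: descent requires bounded gradients, and bounding the gradients requires descent. Li et al. (2023) resolved it for SGD using stopping times, and He et al. (2025) extended that approach to shuffling. We show that the shuffling theorem has a more direct proof.

The problem under study is

$$
\min_{w\in\mathbb R^d}\Big\{F(w):=\frac1n\sum_{i=1}^n f_i(w)\Big\},\tag{P}
$$

where each $f_i$, $i\in[n]:=\{1,\dots,n\}$, is differentiable on its domain and need not be convex. This paper makes three contributions.

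- We prove the main theorem of He et al. (2025), their Theorem 4.4 on nonconvex random reshuffling, at full strength. The proof uses no optional stopping, no union bound and no lemma quoted from earlier work. Each expectation in it is an average over a single permutation.
- We deduce their Theorems 4.6 and 4.8 in a few further lines each.
- If $\ell(u)=\mathcal O(1+u^p)$ with $0\le p<2$, the same proof lowers their complexity from $\mathcal O(n^{(p+1)/2}\epsilon^{-3})$ to $\mathcal O(n^{\max\{p,1\}/2}\epsilon^{-3})$ for $\epsilon\le n^{-1/2}$.

## 2 Preliminaries

### 2.1 Shuffling-Type Gradient Algorithm

Mishchenko et al. (2020) and Nguyen et al. (2021) view an epoch as an inexact gradient step and bound its error through the variance of sampling without replacement. For Lipschitz smooth nonconvex problems, this gives the complexity $\mathcal O(n\epsilon^{-2}+\sqrt n\,\epsilon^{-3})$ in expectation. We adopt the same viewpoint.

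Under global smoothness, the epoch error has also been bounded for each permutation separately, using partial sums of the gradients at the start of the epoch. Lu et al. (2022) use such bounds to design permutations. Yu and Li (2023, proof of Corollary 2.3) combine one with a matrix Bernstein inequality to get high-probability guarantees, at the cost of logarithmic factors in the stepsize. Li (2026) combines these partial sums with an invariant ball for strongly convex problems. Our Lemma A.1 is a local bound of this type. Emmanouilidis (2026) surveys the area.

Under $\ell$-smoothness, the closest work is He et al. (2025). Theirs is the only earlier proof of the theorem that we know.

### 2.2 Counterexamples

The function $f(w)=w^4$ is not Lipschitz smooth, although $f''$ is a constant multiple of $|f'|^{2/3}$. Phase retrieval and distributionally robust optimization give further examples in which Lipschitz smoothness fails (Chen et al., 2023).

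### 2.3 Relaxation of Lipschitz Smoothness

Zhang et al. (2020) bound the Hessian norm by $L_0+L_1\|\nabla f\|$, and Li et al. (2023) allow a general function of $\|\nabla f\|$. We use the latter notion in the form adopted by He et al. (2025). Here $\mathcal B(x,r)$ is the closed Euclidean ball.

**Definition 2.1** ($\ell$-smoothness). Let $\ell:[0,\infty)\to(0,\infty)$ be continuous and non-decreasing. A differentiable function $f$ is $\ell$-smooth if the following holds for every $x\in\operatorname{dom}f$ and $C>0$. With $K=\ell(\|\nabla f(x)\|+C)$, the ball $\mathcal B(x,C/K)$ lies in $\operatorname{dom}f$, and $\nabla f$ is $K$-Lipschitz on it.

For $u>0$, the choice $C=2u-\|\nabla f(x)\|$ shows that

$$
\|\nabla f(x)\|\le u\quad\Longrightarrow\quad \nabla f\text{ is defined and }\ell(2u)\text{-Lipschitz on }\mathcal B\big(x,u/\ell(2u)\big).\tag{1}
$$

If $\nabla f$ is $K$-Lipschitz on the segment $[x,y]$, integrating along it gives the usual inequality

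$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac K2\|y-x\|^2.\tag{2}
$$

## 3 Algorithm

Fix a number of epochs $T$ and stepsizes $\eta_1\ge\dots\ge\eta_T>0$.

> **Algorithm 1: Shuffling-type gradient algorithm**
>
> Start from $x_1\in\operatorname{dom}F$. For $t=1,\dots,T$:
>
> 1. Pick a permutation $\pi=\pi^{(t)}$ of $[n]$ and put $w_0=x_t$.
> 2. For $j=1,\dots,n$, put $w_j=w_{j-1}-\frac{\eta_t}{n}\nabla f_{\pi_j}(w_{j-1})$.
> 3. Put $x_{t+1}=w_n$.

Our $x_t$ is the point $w_0^{(t)}$ of He et al. (2025). We consider two ways to pick the permutations.

- Under *random reshuffling*, they are independent and uniform.
- Under an *arbitrary scheme*, they may be any sequence. This includes the incremental and shuffle-once methods.

A run that leaves $\operatorname{dom}F$ counts as a failure.

## 4 Convergence Analysis

### 4.1 Main Results

The assumptions are those of He et al. (2025), and we keep their theorem numbers for ease of comparison.

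**Assumption 4.1.** The set $\operatorname{dom}F=\bigcap_i\operatorname{dom}f_i$ is nonempty, and $F^*:=\inf F>-\infty$.

**Assumption 4.2.** The functions $F,f_1,\dots,f_n$ are $\ell$-smooth, where $\ell(u)/u^2\to0$ as $u\to\infty$.

**Assumption 4.3.** For some $A,\sigma>0$ and all $x\in\operatorname{dom}F$,

$$
\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla F(x)\|^2\le A\|\nabla F(x)\|^2+\sigma^2 .
$$

Write $\Delta_1:=F(x_1)-F^*$. To a level $H$ we attach the constants

$$
G:=\sup\{u\ge0:u^2\le2\ell(2u)H\},\qquad G':=\sqrt{2(1+nA)}\,G+\sqrt{2n}\,\sigma,\qquad L:=\ell(2G').\tag{3}
$$

They are finite by Assumption 4.2.

#### 4.1.1 Nonconvex Case

The following is the main theorem. Its proof is in Appendix A.1.

**Theorem 4.4.** *Let Assumptions 4.1–4.3 hold, and run Algorithm 1 with random reshuffling. Let $0<\delta<1$ and $\epsilon>0$, and take $H=4\Delta_1/\delta$ in (3). Suppose that*

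$$
\eta_t\le\frac1{2L\sqrt{A/n+1}},\qquad \sum_{t=1}^T\eta_t^3\le\frac{n\Delta_1}{L^2\sigma^2},\qquad T\ge\frac{32\Delta_1}{\eta_T\delta\epsilon^2}.\tag{4}
$$

*Then, with probability at least $1-\delta/2$,*

$$
\max_{1\le t\le T+1}\|\nabla F(x_t)\|\le G\qquad\text{and}\qquad\frac1T\sum_{t=1}^T\|\nabla F(x_t)\|^2\le\frac{\epsilon^2}2 .
$$

The original statement has the same hypotheses, with $1-\delta$ and $\epsilon^2$ in the conclusion.

**Remark 4.5.** Take the largest constant stepsize allowed by the first two conditions in (4), and the least $T$ that then satisfies the third. For fixed $\ell,A,\sigma,\Delta_1,\delta$ and $\epsilon\le1$, the number of gradient evaluations is

$$
nT=\mathcal O\big(nL\epsilon^{-2}+\sqrt n\,L\epsilon^{-3}\big).
$$

If $\ell(u)=\mathcal O(1+u^p)$, then $L=\mathcal O(n^{p/2})$. For $\epsilon\le n^{-1/2}$ this gives the complexity $\mathcal O(n^{(p+1)/2}\epsilon^{-3})$ of He et al. (2025).

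We turn to arbitrary permutations.

**Theorem 4.6.** *Let Assumptions 4.1–4.3 hold, and run Algorithm 1 with an arbitrary scheme. Let $\epsilon>0$, and take $H=2\Delta_1$ in (3). Suppose that*

$$
\eta_t\le\frac1{2L\sqrt{A+1}},\qquad\sum_{t=1}^T\eta_t^3\le\frac{\Delta_1}{L^2\sigma^2},\qquad T\ge\frac{8\Delta_1}{\eta_T\epsilon^2}.
$$

*Then $\|\nabla F(x_t)\|\le G$ for all $t\le T+1$, and $\frac1T\sum_{t=1}^T\|\nabla F(x_t)\|^2\le\epsilon^2$.*

The original requires the stronger conditions $\eta_t\le1/(L\sqrt{6A+4})$ and $\sum_t\eta_t^3\le2\Delta_1/(3L^2\sigma^2)$.

Our proof depends only on the mean square of the components' local Lipschitz constants. This permits another choice of $L$.

**Theorem 4.7.** *Theorems 4.4 and 4.6 remain true with $L$ replaced by*

$$
\widehat L:=\max_{M/\sqrt2\,\le\,u\,\le\,\sqrt nM}\frac{M\,\ell(2u)}{u},\qquad\text{where } M:=\sqrt{2(1+A)G^2+2\sigma^2}.
$$

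The constant $M$ does not depend on $n$. Hence $\ell(u)=\mathcal O(1+u^p)$ gives $\widehat L=\mathcal O(n^{\max\{p-1,0\}/2})$, and the complexity in Remark 4.5 becomes $\mathcal O(n^{\max\{p,1\}/2}\epsilon^{-3})$. For $\ell(u)=L_0+L_1u$, this improves $\mathcal O(n\epsilon^{-3})$ to $\mathcal O(\sqrt n\,\epsilon^{-3})$.

#### 4.1.2 Strongly Convex Case

The next result is proved in Appendix A.2.

**Theorem 4.8.** *Let Assumptions 4.1–4.3 hold, let $F$ be $\mu$-strongly convex, and run Algorithm 1 with random reshuffling. Let $0<\delta<1$ and $\epsilon>0$, and take any $H\ge4\Delta_1/\delta$ in (3). Suppose that the constant stepsize $\eta=4\log(\sqrt nT)/(\mu T)>0$ satisfies the first two conditions in (4), and that*

$$
T\ge4\sqrt{\frac{\Delta_1}{n\delta\epsilon}},\qquad\eta^2\le\frac{n\mu\delta\epsilon}{8L^2\sigma^2}.
$$

*Then $F(x_{T+1})-F^*\le\epsilon$ with probability at least $1-\delta$.*

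These hypotheses follow from those of the original Theorem 4.8. Its further requirement $H\ge\frac{3\sigma^2}{4\mu}\log\frac4\epsilon+\Delta_1$ is not needed.

### 4.2 Proof Sketch and Technical Novelty

He et al. (2025) reach Theorem 4.4 through six lemmas. They stop the run at the first time $\tau$ at which $F-F^*$ exceeds $H$, and show by induction that each earlier epoch stays in a ball. They then bound the motion within an epoch a second time by splitting it into three terms. Each term is summed up to $\tau$ in expectation, and one requires an auxiliary supermartingale and optional stopping. The proof ends with Markov's inequality for $\tau$, a second Markov inequality conditional on $\tau=T+1$, and a union bound. Three changes remove most of this work.

**One induction controls the epoch.** We compare the epoch with the path it would follow if all gradients were frozen at its starting point. A single bound on the discrepancy both keeps the iterates in the region of smoothness and gives the descent inequality (Lemma A.1). This bound holds for every permutation, so all uses of smoothness precede all uses of probability.

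**The frozen path is not split.** What remains to be averaged is a partial sum of $n$ fixed vectors in random order. Negative correlation bounds its second moment in one line (Lemma A.2). For arbitrary schemes, Cauchy–Schwarz takes the place of that line.

**One event gives both conclusions.** We add the accumulated squared gradients to the potential $V_t$ that is compared with $H$. If this potential never exceeds $H$, both assertions of the theorem follow. We show by backward induction that the probability of exceeding $H$ is at most $V_t/H$. This claim is trivial when $V_t>H$, and smoothness is available when $V_t\le H$. Thus no circularity arises.

Several ingredients are classical. The gradient bound on a sublevel set is Lemma 3.5 of Li et al. (2023), which we reprove. The potential is of the type used by Robbins and Siegmund (1971). The backward induction is the dynamic-programming proof of Ville's (1939) maximal inequality, in the local form familiar from stochastic stability theory (Kushner, 1967). Our contribution is the local epoch lemma and the reduction of the whole theorem to one such maximal bound.

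### 4.3 Limitations and Future Work

- The dependence on $1/\delta$ remains polynomial. Since Lemma A.1 is deterministic, combining it with the concentration bounds of Yu and Li (2023) is a natural way to seek logarithmic dependence.
- We do not treat Theorems 4.9, 4.11 and 4.12 of He et al. (2025), which concern convex components or dispense with Assumption 4.3.
- We do not know whether the dependence on $n$ in Theorem 4.7 is optimal.

## 5 Conclusion

Convergence of random reshuffling under $\ell$-smoothness follows from a deterministic estimate for one epoch and a single potential. The resulting proof covers the full stepsize range of the original theorem. It also shows that the complexity can be bounded through the components' average local smoothness, which improves the dependence on $n$.

## A Appendix

### A.1 Nonconvex Case Analysis

#### A.1.1 Lemmas

Both lemmas concern one epoch $w_0=x,w_1,\dots,w_n$ with stepsize $\eta>0$ and permutation $\pi$. Put

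$$
g:=\nabla F(x),\qquad s_k:=\frac1n\sum_{j=1}^k\nabla f_{\pi_j}(x),\qquad Q:=\frac1n\sum_{k=0}^{n-1}\|s_k\|^2 .
$$

These quantities involve gradients at $x$ only. We have $s_n=g$, and Cauchy–Schwarz gives

$$
\|s_k\|^2\le\frac kn\cdot\frac1n\sum_{i=1}^n\|\nabla f_i(x)\|^2.\tag{5}
$$

**Lemma A.1.** *Let $M,L$ be any positive numbers, and let $\eta\le1/(2L)$. Suppose that each $\nabla f_i$ is defined and $L_i$-Lipschitz on $B:=\mathcal B(x,M/L)$, and that*

$$
\frac1n\sum_{i=1}^n\|\nabla f_i(x)\|^2\le M^2,\qquad\frac1n\sum_{i=1}^nL_i^2\le L^2 .
$$

*Then, for every $\pi$, the epoch stays in $B$ and*

$$
F(w_n)\le F(x)-\frac\eta2\|g\|^2+2\eta^3L^2Q.\tag{6}
$$

*Proof.* Summing the updates gives

$$
w_k=x-\eta(s_k+e_k),\qquad e_k:=\frac1n\sum_{j=1}^k\big(\nabla f_{\pi_j}(w_{j-1})-\nabla f_{\pi_j}(x)\big).
$$

We show by induction that $\|e_k\|^2\le Q$ for $0\le k\le n$. By (5), $\|s_k\|\le M$ and $Q\le M^2$. So this bound implies $\|w_k-x\|\le2\eta M\le M/L$, that is, $w_k\in B$.

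We have $e_0=0$. If the bound holds for all $j<k$, then $w_0,\dots,w_{k-1}\in B$, so $e_k$ is defined. The Lipschitz bounds and Cauchy–Schwarz give

$$
\|e_k\|^2\le\frac{L^2}n\sum_{j=0}^{k-1}\|w_j-x\|^2\le\frac{2\eta^2L^2}n\sum_{j=0}^{k-1}\big(\|s_j\|^2+\|e_j\|^2\big)\le4\eta^2L^2Q\le Q.\tag{7}
$$

This completes the induction.

On $B$, the gradient $\nabla F$ is Lipschitz with constant $\frac1n\sum_iL_i\le L\le1/\eta$. Hence (2) gives

$$
F(w_n)-F(x)\le-\eta\langle g,g+e_n\rangle+\frac\eta2\|g+e_n\|^2=\frac\eta2\big(\|e_n\|^2-\|g\|^2\big).
$$

Now insert $\|e_n\|^2\le4\eta^2L^2Q$ from (7). ∎

The second lemma averages (6) over the permutation.

**Lemma A.2.** *Let Assumptions 4.1–4.3 hold, let $G,G',L$ be as in (3), and let $F(x)-F^*\le H$. Then $\|g\|\le G$. If $\eta\le1/(2L\sqrt{A/n+1})$ and $\pi$ is uniform, then the epoch stays in $\operatorname{dom}F$ and*

$$
\mathbb E\,F(w_n)\le F(x)-\frac\eta4\|g\|^2+\frac{\eta^3L^2\sigma^2}n.\tag{8}
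$$

*Proof.* If $u:=\|g\|>0$, then (1) and (2) give

$$
F^*\le F\Big(x-\frac g{\ell(2u)}\Big)\le F(x)-\frac{u^2}{2\ell(2u)}.
$$

Thus $u^2\le2\ell(2u)H$, and so $\|g\|\le G$.

Let $v^2:=\frac1n\sum_i\|\nabla f_i(x)-g\|^2$, which is at most $A\|g\|^2+\sigma^2$. For every $i$, we have $\|\nabla f_i(x)\|^2\le2\|g\|^2+2nv^2\le G'^2$. By (1), Lemma A.1 applies with $M=G'$ and $L_i=L$.

The vectors $\xi_j:=\nabla f_{\pi_j}(x)-g$ satisfy $\mathbb E\,\xi_j=0$ and $\mathbb E\|\xi_j\|^2=v^2$. They sum to zero, so by symmetry $\mathbb E\langle\xi_i,\xi_j\rangle=-v^2/(n-1)\le0$ for $i\ne j$. Since $ns_k=kg+\xi_1+\dots+\xi_k$,

$$
\mathbb E\|s_k\|^2\le\frac{k^2\|g\|^2+kv^2}{n^2}\le\frac kn\Big(\|g\|^2+\frac{v^2}n\Big).
$$

Averaging over $k=0,\dots,n-1$ gives $2\,\mathbb E\,Q\le(1+A/n)\|g\|^2+\sigma^2/n$. Take expectations in (6) and use $\eta^2L^2(1+A/n)\le1/4$ to obtain (8). ∎

#### A.1.2 Proofs of the Nonconvex Theorems

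**Proof of Theorem 4.4.** The stepsizes are positive, so (4) forces $\Delta_1>0$ and hence $H>0$. Put $c_t:=\eta_t^3L^2\sigma^2/n$. For $1\le t\le T+1$, define

$$
V_t:=F(x_t)-F^*+\sum_{r=1}^{t-1}\frac{\eta_r}4\|\nabla F(x_r)\|^2+\sum_{r=t}^Tc_r,
$$

with $V_t:=\infty$ if the run has already left $\operatorname{dom}F$. Then $V_t\ge0$, and $V_1\le2\Delta_1$ by (4).

Fix the first $t-1$ permutations, which determine $V_t$. Let $q_t$ be the probability, over the remaining permutations, that $V_r>H$ for some $r\in\{t,\dots,T+1\}$. We prove by backward induction on $t$ that

$$
q_t\le V_t/H.\tag{9}
$$

If $V_t>H$, this is trivial. If $V_t\le H$ and $t=T+1$, then $q_t=0$. If $V_t\le H$ and $t\le T$, then $F(x_t)-F^*\le H$, so (8) applies at $x_t$. Averaging over $\pi^{(t)}$, the induction hypothesis and (8) give

$$
q_t=\mathbb E\,q_{t+1}\le\mathbb E\,V_{t+1}/H\le V_t/H .
$$

This proves (9), and in particular $q_1\le2\Delta_1/H=\delta/2$.

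With probability at least $1-\delta/2$, therefore, $V_t\le H$ for all $t\le T+1$. On this event, Lemma A.2 gives $\|\nabla F(x_t)\|\le G$ for all such $t$. Since $\eta_t\ge\eta_T$, we also have

$$
\frac1T\sum_{t=1}^T\|\nabla F(x_t)\|^2\le\frac{4V_{T+1}}{\eta_TT}\le\frac{16\Delta_1}{\delta\eta_TT}\le\frac{\epsilon^2}2.\qquad∎
$$

The main theorem is now proved. The rest of the appendix treats the additional results.

**Proof of Theorem 4.6.** In the proof of Lemma A.2, use (5) in place of the second-moment computation. For every permutation, it gives

$$
2Q\le\|g\|^2+v^2\le(1+A)\|g\|^2+\sigma^2 .
$$

By (6) and $\eta_t^2L^2(1+A)\le1/4$, whenever $F(x_t)-F^*\le H$ we have

$$
F(x_{t+1})\le F(x_t)-\frac{\eta_t}4\|\nabla F(x_t)\|^2+\eta_t^3L^2\sigma^2 .
$$

Define $V_t$ as above, now with $c_t:=\eta_t^3L^2\sigma^2$. Then $V_1\le2\Delta_1=H$, and $V_t\le H$ implies $V_{t+1}\le V_t$. Thus $V_t\le H$ and $\|\nabla F(x_t)\|\le G$ throughout. Finally,

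$$
\frac1T\sum_{t=1}^T\|\nabla F(x_t)\|^2\le\frac{4H}{\eta_TT}\le\epsilon^2.\qquad∎
$$

**Proof of Theorem 4.7.** The formula $L=\ell(2G')$ was used only to verify the hypotheses of Lemma A.1 at points with $\|\nabla F(x)\|\le G$. We verify them for $M$ and $\widehat L$.

At such a point, Assumption 4.3 gives $\frac1n\sum_i\|\nabla f_i(x)\|^2\le M^2/2$. Put $u_i:=(\|\nabla f_i(x)\|^2+M^2/2)^{1/2}$. Then

$$
\frac1n\sum_{i=1}^nu_i^2\le M^2\qquad\text{and}\qquad M/\sqrt2\le u_i\le\sqrt nM .
$$

By the definition of $\widehat L$, we have $L_i:=\ell(2u_i)\le\widehat Lu_i/M$, and hence $\frac1n\sum_iL_i^2\le\widehat L^2$. By (1), $\nabla f_i$ is defined and $L_i$-Lipschitz on the ball about $x$ of radius $u_i/L_i\ge M/\widehat L$. ∎

### A.2 Strongly Convex Case Analysis

**Proof of Theorem 4.8.** Let $E_t$ be the event that $F(x_r)-F^*\le H$ for all $r\le t$. The proof of (9) applies to any $H>0$ and does not use the third condition in (4). Hence $\mathbb P(E_{T+1}^c)\le2\Delta_1/H\le\delta/2$.

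Strong convexity gives $\|\nabla F\|^2\ge2\mu(F-F^*)$. It also gives $\mu\le L$, because $\nabla F$ is $L$-Lipschitz near $x_1$. In particular, $\mu\eta\le1/2$.

Let $a_t$ be the integral of $F(x_t)-F^*$ over $E_t$. The event $E_t$ is determined by the first $t-1$ permutations and contains $E_{t+1}$. So (8) yields

$$
a_{t+1}\le\Big(1-\frac{\mu\eta}2\Big)a_t+\frac{\eta^3L^2\sigma^2}n .
$$

Iterating, and using $e^{-\mu\eta T/2}=1/(nT^2)$, we obtain

$$
a_{T+1}\le\frac{\Delta_1}{nT^2}+\frac{2\eta^2L^2\sigma^2}{n\mu}\le\frac{\delta\epsilon}{16}+\frac{\delta\epsilon}4 .
$$

By Markov's inequality, the failure probability is at most $\mathbb P(E_{T+1}^c)+a_{T+1}/\epsilon\le13\delta/16<\delta$. ∎
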